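# One Bit per Pull Suffices for Risk-Averse Switching Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alami, Mahfoud and Achab restrict their risk-averse switching bandits to Bernoulli arms because their change detector reads bits. We ask what it costs to read only one bit from an arm with an arbitrary loss distribution on $[0,1]$. For the conditional value-at-risk (CVaR) at any level $\alpha\le1/5$, it costs nothing, even in the leading constant. With $A$ arms, $K$ change-points and a slowly vanishing minimum gap, the minimax regret is
$$(1+o(1))\,\kappa_K\sqrt{(A-1)\,T\,(1-\alpha)/\alpha},\qquad \kappa_0=0,\quad \kappa_k(\kappa_k-\kappa_{k-1})=1 .$$
This holds for Bernoulli arms, for fully observed general arms, and for general arms observed through one threshold comparison per pull. For every spectral risk measure, we determine when regret of order $\sqrt{KT}$ is possible and show that one bit then costs a factor of at most $\pi/\sqrt2$. Among general Lipschitz risk measures, the cost of comparisons is unbounded.

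## I. Introduction

In a switching bandit, an arm that was discarded long ago may become the best one without being noticed. Detection-based strategies guard against this by pulling poor arms from time to time. Alami, Mahfoud and Achab [1] apply this design to risk measures such as CVaR. They assume Bernoulli arms, and list that assumption first among their limitations.

For the mean, the assumption is harmless, because a loss $X\in[0,1]$ can be replaced by a coin of bias $X$ [2]. For a risk measure this replacement fails. A sure loss of $\mu$ and a Bernoulli loss of mean $\mu$ give the same coins, yet their CVaRs differ. On Bernoulli arms, moreover, CVaR is only a capped multiple of the mean. So is the Bernoulli problem easier than the general one, and how much does a learner lose by reading only bits?

For the mean, the order $\sqrt{AKT}$ is known up to logarithms [3]–[6]. Zhang [7] determines, up to constants, the trade-off between monitoring and missing one improvement of an arm with deterministic rewards. For stationary CVaR bandits, Wang, Kallus and Sun [8] find the order $\sqrt{AT/\alpha}$ up to logarithms. One-bit feedback has been studied in stationary problems, for means [9] and for quantiles [10]. None of these works gives a leading constant for a switching problem.

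We borrow three ideas. Monitoring by repeated short sequential tests is due to Assaf and Ritov [11]. The power of our test is an instance of Takács's ballot theorem [12], and its overshoot law is an instance of the ladder-height formula for stationary input [13]. Our lower bound sharpens the exploration–delay argument of [3] using the Shiryaev–Roberts statistic (see [14]).

*Notations.* For a law $\nu$ on $[0,1]$, let $S_\nu(x)=\nu((x,1])$. We write $y_+=\max(y,0)$. The numbers $\kappa_k\ge0$ are defined in the abstract. Since $\kappa_k^2-\kappa_{k-1}^2=2-\kappa_k^{-2}$, we have $k\le\kappa_k^2\le2k$ and $\kappa_k\sim\sqrt{2k}$.

*Key Contributions.*

- We reduce the monitoring of general arms to the monitoring of Bernoulli arms, for all spectral and all Lipschitz risk measures.
- We find the exact minimax constant for CVaR with $\alpha\le1/5$, for fixed as well as growing $K$.
- We show that the regret for a spectral measure is governed by a variance parameter, which can be finite when the Lipschitz constant is infinite.

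## II. A Review of Switching Bandits and Risk Measures

### A. Piecewise-Stationary Bandits

Laws $\nu_{a,t}$ on $[0,1]$ are fixed in advance for $A\ge2$ arms and $T$ rounds. In round $t$ the learner pulls $A_t$ and incurs an independent loss $X_t\sim\nu_{A_t,t}$. A *change-point* is a round in which at least one law differs from the round before. The change-points cut time into *segments*. As in [1], the regret for a risk measure $\rho$ is
$$R_T=\mathbb E\sum_{t=1}^T\Big[\rho(\nu_{A_t,t})-\min_a\rho(\nu_{a,t})\Big].$$

**Assumption 1 (Changes and gaps).** There are at most $K$ change-points. In every round, the risk of one arm is at least $\lambda$ below that of all others.

We assume no minimum size or spacing of changes. Throughout, $A$, $\rho$ and some $\varepsilon>0$ are fixed, $T\to\infty$, and
$$1\le K\le T^{1-\varepsilon},\qquad \lambda\to0,\qquad \lambda=T^{-o(1)} .$$
The learner knows $K$ and $T$.

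### B. Risk Measures

**Example 1 (Spectral measures).** Let $h:[0,1]\to[0,1]$ be continuous, concave and nondecreasing, with $h(0)=0$ and $h(1)=1$. Set
$$\rho(\nu)=\int_0^1h(S_\nu(x))\,dx,\qquad \sigma_h^2=\sup_u\, h'(u)^2u(1-u),$$
where $u$ ranges over the points of differentiability. CVaR at level $\alpha$, the mean of the worst $\alpha$-fraction of losses, has $h(u)=\min(u/\alpha,1)$. For $\alpha\le1/2$ this gives $\sigma_h^2=(1-\alpha)/\alpha$.

**Example 2 (Lipschitz measures).** The class used in [1] is defined by $|\rho(\nu)-\rho(\nu')|\le L\int_0^1|S_\nu-S_{\nu'}|$. It contains the mean-variance criterion.

### C. Three Minimax Problems

We compare three minimax regrets under Assumption 1:

- $\mathcal R^{\rm Ber}$: the arms are Bernoulli and $X_t$ is observed.
- $\mathcal R^{\rm full}$: the arms are arbitrary and $X_t$ is observed.
- $\mathcal R^{\rm bit}$: the arms are arbitrary, and the learner chooses $x_t\in[0,1)$ and sees only $\mathbb I\{X_t>x_t\}$.

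Clearly $\mathcal R^{\rm Ber}\le\mathcal R^{\rm full}\le\mathcal R^{\rm bit}$.

## III. A Ballot-Test Approach to Local Switches

The *ballot test* with threshold $c\in(0,1]$ draws $U$ uniformly from $(0,1)$ and reads bits $B_1,B_2,\dots$. With $N_j=B_1+\dots+B_j$, it stops at
$$\tau=\inf\{j\ge1:N_j>c(j-U)\}.$$
For i.i.d. bits of mean $p>c$, let $\bar\tau(p,c)=\mathbb E_p\tau$.

**Lemma 1 (Power and duration).** If $q<c$, then $\mathbb P_q(\tau=\infty)=1-q/c$. If $p>c$, then
$$2(p-c)\bar\tau(p,c)\le 2-c-c/p\le2(1-c), \tag{1}$$
and if also $p<1$, then
$$2(p-c)\bar\tau(p,c)\le 1-c+\frac{(p-c)(1+2c)}{3c(1-p)}. \tag{2}$$

We now apply this test to general arms. Fix a grid $\mathcal X=\{0,\frac1G,\dots,\frac{G-1}G\}$, and call a law on $\mathcal X\cup\{1\}$ a *grid law*. A *trial* runs one ballot test on successive pulls of one arm. It uses the bits $\mathbb I\{X>x\}$, or their complements, for a single $x\in\mathcal X$. A *plan* $Q$ is a finite list of trials with nonnegative weights.

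Given a grid law $\nu$ and a gap $\Delta\ge0$, define a plan and a constant $v$ as follows.

*Spectral case.* For each $x$ with $h(S_\nu(x))>\Delta$, take the trial on $\mathbb I\{X>x\}$ whose threshold is the least $c$ with $h(c)=h(S_\nu(x))-\Delta$. Give it weight $h(c)/G$. Put
$$v=v_h:=\sup_{0<c<p\le1}2h(c)\,(h(p)-h(c))\,\bar\tau(p,c).$$

*Lipschitz case.* For each $x$ and each of the bits $\mathbb I\{X>x\}$ and $\mathbb I\{X\le x\}$, let $p$ be its mean under $\nu$. If $c=p-\Delta/L$ is positive, take the trial on this bit with threshold $c$ and weight $Lc/G$. Put $v=L^2$.

The total weight is at most $1$ in the first case and at most $L$ in the second.

**Lemma 2 (Reduction to Bernoulli arms).** For every grid law $\nu'$,
$$\sum_{\omega}Q(\omega)\,\mathbb P_{\nu'}(\tau_\omega=\infty)\ge\rho(\nu)-\Delta-\rho(\nu'). \tag{3}$$
If $\Delta>0$, then
$$\Delta\sum_\omega Q(\omega)\,\mathbb E_\nu\tau_\omega\le v/2. \tag{4}$$

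*Choice of the trials.* Inequality (4) bounds the cost of monitoring an unchanged arm, whatever its gap. Inequality (3) says that an arm which has overtaken the leader is found at a rate proportional to its advantage. The coin of [2] is also a comparison with a random $x$, but there $x$ is redrawn at each pull and forgotten. Holding $x$ fixed during a trial preserves the information about risk.

**Lemma 3 (The constant).** Always $v_h\le\pi^2\sigma_h^2/2$. For CVaR, $v_h\le\frac1{\alpha(1+\alpha)}$, and $v_h\le\frac{1-\alpha}\alpha$ if $\alpha\le1/5$.

## IV. A One-Bit Strategy for Risk-Averse Switching Bandits

### A. The Algorithm

Set
$$m=\lceil(T/K)^{1/32}\rceil,\quad G=m^2,\quad \eta=m^{-4},\quad n=m^9,\quad T'=(1+\tfrac1m)T,\quad V=(A-1)v .$$

**Algorithm 1.** Start with $k=K$ and repeat the following *epoch* until time runs out.

1. **Calibrate.** Query each pair $(a,x)$, $x\in\mathcal X$, exactly $n$ times. Let $\hat S_a(x)$ be the largest frequency of ones among the pairs $(a,y)$ with $y\ge x$. Let $\hat\nu_a$ be the grid law with survival function $\hat S_a$.
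2. **Plan.** The *leader* $b$ minimizes $\rho(\hat\nu_a)$. For $a\ne b$, let $Q_a$ be the plan for $\hat\nu_a$ and $\hat\Delta_a=\rho(\hat\nu_a)-\rho(\hat\nu_b)$.
3. **Take steps.** For a step starting in round $t$, put
$$\beta_t=\kappa_k\big/\sqrt{V(T'-t)} .$$
Select arm $a\neq b$ and trial $\omega$ with probability $\beta_tQ_a(\omega)$, and select $b$ with the remaining probability. With probability $1/m$, the step is an *audit*: one pull of the selected arm at a uniform $x\in\mathcal X$. Otherwise, pull $b$ once if it was selected, or run the selected trial for at most $m$ pulls.
4. **Restart.** End the epoch if a trial *succeeds*, meaning $\tau>m$. Also end it if some pair $(a,x)$ has at least $n$ audit bits in this epoch and the mean of the last $n$ differs from $\hat S_a(x)$ by more than $2\eta$. Then replace $k$ by $(k-1)_+$.

Since $m\beta_t=O(\sqrt{Km^3/T})=o(1)$, the probabilities are valid for large $T$. The algorithm does not use $\lambda$.

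### B. Regret Bounds

**Theorem 1 (Upper bound).** Let $\rho$ be spectral with $\sigma_h<\infty$, or Lipschitz. Uniformly under Assumption 1, Algorithm 1 satisfies
$$R_T\le(1+o(1))\,\kappa_K\sqrt{(A-1)vT}.$$

**Theorem 2 (Lower bound).** For every spectral measure,
$$\liminf\frac{\mathcal R^{\rm Ber}}{\kappa_K\sqrt{(A-1)T}}\ge\sigma_h .$$

Combining these theorems with Lemma 3 answers our question.

**Corollary 1.**

1. For CVaR with $\alpha\le1/5$, each of $\mathcal R^{\rm Ber}$, $\mathcal R^{\rm full}$ and $\mathcal R^{\rm bit}$ equals $(1+o(1))\kappa_K\sqrt{(A-1)T(1-\alpha)/\alpha}$.
2. For CVaR with $\alpha\le1/2$, all three lie asymptotically between that expression and $(1-\alpha^2)^{-1/2}$ times it.
3. For a spectral measure, each of the three is $O(\sqrt{KT})$ if and only if $\sigma_h<\infty$. In that case all three lie asymptotically between $\sigma_h\kappa_K\sqrt{(A-1)T}$ and $\pi/\sqrt2$ times it.

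Theorem 1 gives regret at most $(1+o(1))L\sqrt{2(A-1)KT}$ for every risk measure allowed in [1]. However, no universal comparison with full feedback holds on that class.

**Proposition 1.** For every integer $N\ge1$, some $1$-Lipschitz $\rho$ has $\liminf\mathcal R^{\rm bit}/\mathcal R^{\rm full}\ge N/3$.

### C. The Forced Exploration Schedule

The strategy of [1] explores at a constant rate, and decreasing rates are proposed in [1] and [6] for unknown $K$. With $K$ and $T$ known, our optimal schedule increases between restarts and drops at each restart. Finding a late change rules out little future regret, so a late change must be found faster.

### D. Proof Sketch

*Step 1: Trials.* Time reversal gives the law of the ballot test's overshoot, and hence its power and duration. Averaging over $x$ transfers both to general laws.

*Step 2: A potential.* The quantity $\kappa_k\sqrt{V(T'-t)}$ pays for all regret of leading order. Its decay in $t$ pays for trials, and its drop at a restart pays for the detection delay.

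*Step 3: Reflections.* The adversary reflects the mean of a poor arm across the best mean. Guarding against this at every time forces the recursion that defines $\kappa_k$.

### E. Detailed Proofs

#### 1) Proof of Lemma 1

On $\{\tau<\infty\}$ we have $B_\tau=1$ and $N_\tau-c\tau\le1-c$. Hence the overshoot $O=N_\tau-c\tau+cU$ lies in $(0,1)$. We claim that for $q<c$,
$$\mathbb P_q(\tau<\infty,\ O\in dy)=(q/c)\,dy\quad\text{on }(0,1). \tag{5}$$

Fix $j$, condition on $B_j=1$, and set $Y_i=N_j-N_{j-i}-ci$ for $1\le i\le j$. This is a random walk with $Y_1=1-c$, drift $q-c<0$ and increments at least $-c$. Given the bits, $y=Y_j+cU$ has density $1/c$ on $(Y_j,Y_j+c]$. The event $\tau=j$ means that $y>0$ and $Y_i\ge y$ for all $i<j$.

For $y\in(0,1)$, the constraint $y\le Y_j+c$ follows from these conditions. So the density of $\{\tau=j,\ O\in dy\}$ is $q/c$ times the probability that the walk first falls below $y$ at index $j$. Summing over $j$ gives (5), and integrating (5) gives the power.

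Now let $p>c$. If $p=1$, then $\tau=1$ and (1) holds, so assume $p<1$. The drift is positive, so $\tau$ has finite mean, and Wald's identity gives
$$2(p-c)\bar\tau(p,c)=2\mathbb E_pO-c. \tag{6}$$
Let $p(s)=pe^{-s}/(1-p+pe^{-s})$, which decreases from $p$ to $0$. Choose $\theta>0$ with $\int_0^\theta p(s)\,ds=\theta c$, that is, $1-p+pe^{-\theta}=e^{-\theta c}$. Put $q=p(\theta)<c$. The likelihood ratio of $\mathbb P_p$ to $\mathbb P_q$ at time $\tau$ is
$$e^{\theta(N_\tau-c\tau)}=e^{\theta(O-cU)}\le e^{\theta(1-c)}=p/q .$$
By (5), the density of $O$ under $\mathbb P_p$ is at most $p/c$. Hence $\mathbb E_pO\le1-c/(2p)$, which proves (1).

For (2), let $\tilde{\mathbb P}$ be $\mathbb P_p$ reweighted by $e^{\theta cU}$ and normalized. By (5), $O$ has density proportional to $e^{\theta y}$ under $\tilde{\mathbb P}$. Its mean is
$$\tfrac12+\tfrac12\big(\coth\tfrac\theta2-\tfrac2\theta\big)\le\tfrac12+\tfrac\theta{12}.$$
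Also $\mathrm{KL}(\mathbb P_p\|\tilde{\mathbb P})=\log\frac{\sinh(\theta c/2)}{\theta c/2}\le(\theta c)^2/24$. By Pinsker's inequality, the total variation distance is at most $\theta c/6$. Therefore
$$\mathbb E_pO\le\tfrac12+\theta(1+2c)/12 .$$
Finally, $-p'(s)\ge(1-p)p(s)$, so Chebyshev's integral inequality for two decreasing functions gives
$$\theta(p-c)=\int_0^\theta(\theta-s)(-p'(s))\,ds\ge(1-p)\,\theta^2c/2 .$$
Thus $\theta\le2(p-c)/(c(1-p))$, and (6) yields (2). ∎

#### 2) Proof of Lemma 2

In the spectral case, concavity and monotonicity give $h(c)(1-q/c)_+\ge(h(c)-h(q))_+$. By Lemma 1, the left side of (3) is at least
$$\frac1G\sum_{x\in\mathcal X}\big(h(S_\nu(x))-\Delta-h(S_{\nu'}(x))\big)_+\ \ge\ \rho(\nu)-\Delta-\rho(\nu').$$
Every trial has $h(p)-h(c)=\Delta$ with $p=S_\nu(x)$, so it contributes at most $v_h/(2G)$ to (4).

In the Lipschitz case, the trials at $x$ contribute at least $(L|S_\nu(x)-S_{\nu'}(x)|-\Delta)_+/G$ to (3). Summing over $x$ proves (3). By (1), each of the at most $2G$ trials contributes at most $L^2c(1-c)/G\le L^2/(4G)$ to (4). ∎

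#### 3) Proof of Lemma 3

Write $c=\sin^2\varphi$ and $p=\sin^2\psi$ with $0<\varphi<\psi\le\pi/2$. Integrating $h'(u)\le\sigma_h/\sqrt{u(1-u)}$ gives
$$h(c)\le2\sigma_h\varphi,\qquad h(p)-h(c)\le2\sigma_h(\psi-\varphi).$$
The ratio $(p-c)/(\psi-\varphi)$ is the average of $\sin 2s$ over $[\varphi,\psi]$, so it is concave in $\psi$. It is therefore at least $\min\{\sin2\varphi,\ \cos^2\varphi/(\frac\pi2-\varphi)\}$. By (1),
$$v_h\le\sigma_h^2\sup_\varphi\max\{4\varphi\cot\varphi,\ 8\varphi(\tfrac\pi2-\varphi)\}=\pi^2\sigma_h^2/2 .$$

For CVaR, $h$ is constant beyond $\alpha$, and $\bar\tau(p,c)$ is nonincreasing in $p$ by coupling. Hence
$$\alpha^2v_h=\sup_{c<p\le\alpha}2c(p-c)\bar\tau(p,c).$$
By (1), this is at most $\sup_c c(2-c-c/\alpha)=\alpha/(1+\alpha)$.

If $\alpha\le1/5$, then $\frac{1+2c}{3(1-p)}\le\frac7{12}<\frac35\le1-\alpha-c$. So (2) bounds each term of the supremum by
$$c(1-c)+(\alpha-c)(1-\alpha-c)=\alpha(1-\alpha).\qquad∎$$

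#### 4) Proof of Theorem 1

In the spectral case, concavity and the bound on $h(c)$ above give
$$|h(p)-h(q)|\le h(|p-q|)\le\pi\sigma_h\sqrt{|p-q|}. \tag{7}$$
Call a pair $(a,x)$ *stale* in round $t$ if $|S_{\nu_{a,t}}(x)-\hat S_a(x)|>3\eta$. Call an arm stale if one of its pairs is.

Rounding losses up to multiples of $1/G$ leaves all queries unchanged and moves risks by $O(1/G)$. By (7) or the Lipschitz property, an arm that is not stale therefore satisfies
$$|\rho(\nu_{a,t})-\rho(\hat\nu_a)|=O(m^{-2}). \tag{8}$$

*A good event.* Let $E$ be the event that both of the following hold.

- For each pair and segment, any $n$ consecutive calibration bits, and any $n$ consecutive audit bits, have a mean within $\eta$ of the true one.
- No trial succeeds while its epoch has so far stayed within one segment.

By Hoeffding's inequality, the first condition fails with probability at most $T^{O(1)}e^{-2m}$.

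For the second, consider an accurately calibrated epoch within one segment. Its leader is optimal and $\hat\Delta_a\ge\lambda/2$ for $a\ne b$. By (7) and the definition of the plans, the true bit mean of each trial exceeds its threshold by $\Omega(\lambda^2)$. Success requires $N_m\le cm$, which has probability $e^{-\Omega(\lambda^4m)}$. Since $m\ge T^{\varepsilon/32}$, the probability of $E^c$ decays faster than any power of $T$.

On $E$, an epoch that stays within one segment never restarts. So there are at most $K$ restarts, and calibration costs $O(Km^{11})$ in total. If $k=0$, all change-points have passed and the steps incur no regret.

*Bad steps.* Call a step *bad* if the leader or the selected arm is stale when it starts. Also call it bad if a change-point or the horizon lies within $m$ rounds after its start. There are $O(Km)$ steps of this last kind.

On $E$, epochs and segments together cut time into at most $2K+1$ pieces. In each piece, a stale pair is audited at most $n$ times before a restart. So stale pairs are audited $O(KGn)$ times.

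A step that selects a stale arm audits a stale pair with probability at least $1/(mG)$. A step with a stale leader selects it with probability at least $1/2$. The expected number of bad steps is thus $O(KmG^2n)=O(Km^{14})$. Their regret is $O(Km^{15})=o(\sqrt{KT})$.

*Other steps.* Condition on the history at the start of a step in round $t$. Suppose that $k\ge1$, that the leader is not stale, and that no change-point or horizon is within $m$ rounds. Let
$$\delta=\rho(\nu_{b,t})-\min_a\rho(\nu_{a,t}).$$
Every pull costs $\delta$ plus the excess risk of the pulled arm over $b$. The expected length of the step is $1+O(m\beta_t)=1+o(1)$.

If $a\ne b$ is not stale, its excess risk is at most $\hat\Delta_a+O(m^{-2})$ by (8). Coupling the first $m$ bits shows that $\mathbb E\min(\tau_\omega,m)$ is within $3m^2\eta$ of its value under $\hat\nu_a$. By (4), the expected excess cost from $a$ is at most $\beta_t(v/2+O(1/m))$. This bound also holds when $\hat\Delta_a=0$. Leaving aside bad steps, the expected regret of the step is at most
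$$(1+o(1))\,(\delta+\beta_tV/2). \tag{9}$$

If $\delta>0$, then $\delta\ge\lambda\gg m^{-2}$ and the optimal arm differs from $b$. Apply (3) to its plan, with $\nu'$ its current law rounded up. Whether or not that arm is stale, the step contains a successful trial with probability at least
$$(1-\tfrac1m)\,\beta_t\,(\delta-O(m^{-2}))=(1-o(1))\beta_t\delta. \tag{10}$$

*The potential.* Let $\Phi(k,t)=\kappa_k\sqrt{V(T'-t)}$, which never increases along a run. Since $\kappa_k-\kappa_{k-1}=1/\kappa_k$ and $T'-t\ge T/m$,
$$\Phi(k,t)-\Phi(k,t+1)\ge\frac{\beta_tV}2,\qquad \Phi(k,t+1)-\Phi(k-1,t+1)=\frac{1-o(1)}{\beta_t}.$$
By (10), the bound (9) is at most $1+o(1)$ times the expected decrease of $\Phi$ during the step. All error terms are uniform. Summing over steps,
$$R_T\le(1+o(1))\Phi(K,1)+o(\sqrt{KT})=(1+o(1))\kappa_K\sqrt{VT}.\qquad∎$$

#### 5) Proof of Theorem 2

*Exploration versus delay.* Consider a block of $\ell$ rounds. Under $\mathbb P_0$ nothing changes. Under $\mathbb P_s$, arm $a$ switches to a given new law in round $s$ of the block. Suppose that, for any query, the observation has equivalent laws before and after the switch, with $\mathrm{KL}(\text{before}\|\text{after})\le d_a$.

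Let $n_a$ be the expected number of pulls of $a$ in the block under $\mathbb P_0$, and let
$$D_a=\frac1\ell\sum_{s=1}^\ell\mathbb E_s\sum_{t=s}^\ell\mathbb I\{A_t\ne a\}.$$
We claim that
$$(\ell-n_a)^2\le\ell\,(D_a+1)\,\big(d_an_a+\log(\ell+1)\big). \tag{11}$$

Set $Z_1=1$ and $Z_{t+1}=\Lambda_tZ_t+1$. Here $\Lambda_t$ is the new-to-old likelihood ratio of the observation if $A_t=a$, and $\Lambda_t=1$ otherwise. Then $\mathbb E_0Z_{\ell+1}=\ell+1$, and a change of measure gives $\ell D_a=\mathbb E_0\sum_tZ_t\mathbb I\{A_t\ne a\}$. By Jensen's inequality and $\log(1+1/z)\ge1/(1+z)$,
$$\log(\ell+1)\ge\mathbb E_0\log Z_{\ell+1}\ge\mathbb E_0\sum_t\frac{\mathbb I\{A_t\ne a\}}{1+Z_t}-d_an_a .$$
The Cauchy–Schwarz inequality now gives (11).

*Reflections.* Fix $0<w<\sigma_h^2$ and a point of differentiability $u$ with $h'(u)^2u(1-u)>w$. Consider Bernoulli means $\mu=(\mu_a)$ with a unique minimum $\mu_*$. *Reflecting* a suboptimal arm replaces $\mu_a$ by $2\mu_*-\mu_a$. Its gap before the move and its advantage afterwards are
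$$\Delta_a=h(\mu_a)-h(\mu_*),\qquad \delta_a=h(\mu_*)-h(2\mu_*-\mu_a).$$
If all these means lie in an interval $J$ around $u$, we may take $d_a=2(\mu_a-\mu_*)^2/\inf_{y\in J}y(1-y)$. As $J$ shrinks, all chord slopes of the concave function $h$ on $J$ tend to $h'(u)$. So we can fix $J$ such that
$$2\Delta_a\delta_a/d_a\ge w. \tag{12}$$

Put $W=(A-1)w$. Suppose that every configuration reachable from $\mu$ by at most $k$ reflections lies in $J^A$. Let $M_k(\mu,T)$ be the minimax regret over instances that start from $\mu$ and make at most $k$ reflections, in distinct rounds. We prove by induction on $k$ that
$$\liminf M_k(\mu,T)/\sqrt T\ge\kappa_k\sqrt W. \tag{13}$$

The case $k=0$ is trivial. For $k\ge1$, suppose that for infinitely many $T$ some policy has regret at most $\gamma\sqrt T$ on all these instances, where $\gamma<\kappa_k\sqrt W$. Let $\gamma_0=\kappa_{k-1}\sqrt W$, and choose $\gamma'$ strictly between $\max(\gamma,\gamma_0)$ and $\kappa_k\sqrt W$. Then $\gamma'(\gamma'-\gamma_0)<W$.

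Take $\ell=\lfloor T^{3/4}\rfloor$ and $u_j=\sqrt{T-j\ell}$. Let $C_j$ be the regret in the first $j\ell$ rounds when nothing changes. We show by induction on $j$ that
$$C_j\ge\gamma'(u_0-u_j)\quad\text{whenever }j\ell<T. \tag{14}$$

This holds for $j=0$. Assume it for $j$, with $(j+1)\ell<T$. Reflect arm $a$ at a uniformly chosen round of block $j+1$. After the block, use the continuation with at most $k-1$ reflections that is worst for the policy. The earlier history acts only as randomization in the remaining problem. So (13) for $k-1$ gives, uniformly in $j$,
$$\gamma\sqrt T\ge C_j+\delta_aD_a+\gamma_0u_{j+1}-o(\sqrt T).$$
Since $\gamma<\gamma'$ and $u_j-u_{j+1}\le\sqrt\ell$, for large $T$ this implies
$$\delta_a(D_a+1)\le(\gamma'-\gamma_0)u_{j+1}.$$
Also $n_a\le\gamma\sqrt T/\Delta_a=o(\ell)$. By (11) and (12), summing over the suboptimal arms,
$$C_{j+1}-C_j=\sum_a\Delta_an_a\ge\frac{(1-o(1))W\ell}{2(\gamma'-\gamma_0)u_{j+1}}-O(\log T)\ge\frac{\gamma'\ell}{2u_{j+1}}\ge\gamma'(u_j-u_{j+1}).$$
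The logarithm is absorbed because $\ell/u_{j+1}\ge T^{1/4}/2$. This proves (14). At the last $j$, it gives $\gamma\sqrt T\ge\gamma'(\sqrt T-\sqrt\ell)$, a contradiction. Hence (13) holds.

*Conclusion.* For any fixed $k$, a suitable $\mu$ exists: take its coordinates close enough to $u$. Only finitely many configurations are reachable, so their gaps exceed $\lambda$ for large $T$. For constant $K$, take $k=K$ and let $w\uparrow\sigma_h^2$.

If $K\to\infty$, concatenate $M=\lfloor K/(k+1)\rfloor$ such problems of length $\lfloor T/M\rfloor$, choosing each in turn to be worst for the policy. This uses at most $K$ change-points and forces regret at least
$$(1-o(1))\,\kappa_k\sqrt{WKT/(k+1)} .$$
Let $k\to\infty$ and $w\uparrow\sigma_h^2$, and use $\kappa_k^2/(k+1)\to2$ and $\kappa_K^2\le2K$. Any sequence of values of $K$ has a subsequence that is constant or divergent, so the theorem follows. ∎

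#### 6) Proof of Proposition 1

Let $f(x)$ be the distance from $x$ to the nearest multiple of $1/N$, and let $\rho(\nu)=\int f\,d\nu$. With full feedback, apply Theorem 1 to the mean of $2Nf(X)\in[0,1]$. This gives
$$\mathcal R^{\rm full}\le(1+o(1))\,\kappa_K\sqrt{(A-1)T}/(2N).$$

For $\mu\in(0,1)$, let $X$ equal $0$, $1$ or $(I+B/2)/N$, each with probability $1/3$. Here $I$ is uniform on $\{0,\dots,N-1\}$ and $B$ is an independent Bernoulli variable of mean $\mu$. The risk is $\mu/(6N)$. Every comparison bit has mean in $[1/3,2/3]$, and this mean is $\frac1{3N}$-Lipschitz in $\mu$.

A reflection in this family has $\Delta_a=\delta_a=(\mu_a-\mu_*)/(6N)$, and we may take $d_a=(\mu_a-\mu_*)^2/N^2$. So (12) holds with $w=1/18$. The rest of the previous proof applies unchanged and gives
$$\mathcal R^{\rm bit}\ge(1-o(1))\,\kappa_K\sqrt{(A-1)T/18}.$$
The limiting ratio is at least $2N/\sqrt{18}\ge N/3$. ∎

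## V. Numerical Values

The first constants are $\kappa_1=1$, $\kappa_2=(1+\sqrt5)/2$ and $\kappa_3\approx2.095$. The table evaluates our bounds on the coefficient of $\kappa_K\sqrt{(A-1)T}$. We ran no simulations.

| Risk measure | Lipschitz constant | Lower bound (Bernoulli arms) | Upper bound (any arms, one bit) |
|---|---|---|---|
| CVaR, $\alpha=0.05$ | $20$ | $\sqrt{19}$ | $\sqrt{19}$ |
| CVaR, $\alpha=0.2$ | $5$ | $2$ | $2$ |
| CVaR, $\alpha=0.45$, as in [1] | $20/9$ | $1.10$ | $1.24$ |
| $h(u)=\sqrt u$ | $\infty$ | $0.5$ | $1.12$ |

## VI. Limitations & Future Work

*Other risk measures.* We do not determine the exact constant for CVaR with $\alpha>1/5$, or for general spectral measures. Whether one bit is exactly free there remains open.

*Gaps and prior knowledge.* The results use a minimum gap and knowledge of $K$ and $T$. With gaps near $\sqrt{K/T}$, calibration would contribute at leading order.

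*Finite horizons.* The parameters of Algorithm 1 were chosen to keep the proof short, and its lower-order terms are large. A practical version would need adaptive calibration.
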